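# Adaptive robust predictive control with a sharp tail bound on persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a robust adaptive Model Predictive Control (MPC) law for constrained linear systems with $n$ states, $m$ inputs and $p$ unknown parameters. It requires a robustly stabilising gain and a terminal set that tolerates a small input perturbation. The law adds a dither of amplitude $\sigma$ to the input and rounds the data passed to the optimiser. Suppose the system is reachable and identifiable, and the disturbance is any bounded sequence independent of the dither. After a fixed start-up period, each window of length $L\ge q$, where $q\le\min\{p,n+m\}$, then has an excitation coefficient of at least a constant times $\varepsilon^2\sigma^2L$, except with probability $(C\varepsilon)^{L-q+1}$. The constants do not depend on $\sigma$, the window or the disturbance. For each $q$ we exhibit a system on which no causal controller improves the window length, the scale or the exponent. The law is recursively feasible and practically stable. It has the same feasible initial states as the scheme of Lu and Cannon, for which only infinitely many exciting windows are asserted.

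## 1. Introduction

Adaptive MPC refines a model while using it to enforce constraints. Convergence of the model is usually derived from a Persistent Excitation (PE) condition (Narendra and Annaswamy, 1987), and a regulating controller has no reason to satisfy one.

One remedy is to make excitation part of the optimisation. Marafioti et al. (2014) and Hernandez Vicente and Trodden (2019) use nonconvex conditions on the input. Lu et al. (2021) use linearised conditions, which need not hold in closed loop. Lu and Cannon (2023a,b) add a sampled test and a fallback input sequence. The main theorem of Lu and Cannon (2023a) is our starting point. For reachable, identifiable systems with i.i.d. disturbances, it asserts that infinitely many windows of a given length $N_u>n$ are exciting at some positive level. Its proof follows one window in every $N+N_u-1$, where $N$ is the prediction horizon, and gives that window an unspecified positive probability of success.

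A second remedy is to add a random dither to the input. Tranos et al. (2022) bound the cumulative information matrix of a tube MPC law under isotropic i.i.d. disturbances. Li et al. (2023) treat arbitrary feedback with bounded trajectories by the small-ball method of Simchowitz et al. (2018), and Lei et al. (2026) develop a tube MPC law with a similar guarantee. These results need the disturbance to excite every state direction. They also need a burn-in period, which in Li et al. (2023) grows without bound as the dither or the disturbance shrinks.

Short experiments have been studied outside MPC. Van Waarde (2022) obtains full rank from $n+m$ noise-free samples. Deterministic singular value bounds are available when the designed input dominates the disturbance (see Wang et al., 2026, Lemma 2).

This paper replaces the sampled test of Lu and Cannon (2023a) by dither and rounding. Let $\Psi_{t,L}$ be the information matrix of the window of length $L$ starting at $t$. For a reachable, identifiable system and any bounded disturbance sequence independent of the dither, Theorem 6 gives

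$$
\mathbb P\{\lambda_{\min}(\Psi_{t,L})<g\,\varepsilon^2\sigma^2L\}\le(C\varepsilon)^{L-q+1}
\qquad(t\ge N+n,\ L\ge q,\ \varepsilon>0).
$$

Here $q\le\min\{p,n+m\}$, and $g,C>0$ are independent of $\sigma$, $t$, $L$ and the disturbance, which may be zero or much larger than the dither. We also prove the following.

- Without reachability or identifiability, and with the same probability bound, $\Psi_{t,L}$ dominates a multiple of the information matrix of every trajectory that satisfies the constraints (Theorem 6).
- For any window length, if some such trajectory satisfies the PE condition of Lu and Cannon (2023a), then the closed loop satisfies it almost surely (Proposition 8).
- The bound above is optimal in the worst case over systems, up to the constant $C$ (Proposition 10).

The exponent is the one found by Rudelson and Vershynin (2009) for $L\times q$ matrices with independent entries. The difficulty here is that feedback can correlate the regressor with earlier dither. Rounding leaves the optimiser a bounded number of possible responses per step, however small $\sigma$ is, so a union bound covers them all. Similar counting is used in adaptive data analysis (Dwork et al., 2015). Our rounding of the parameter set follows the zooming quantisers of Brockett and Liberzon (2000).

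Section 2 sets out the problem and Section 3 the algorithm. Section 4 contains the closed loop results, and Section 5 shows their sharpness by examples.

*Notation:* $\mathbb B$ is the cube $[-1,1]^k$ of the appropriate dimension, and $\oplus$ is the Minkowski sum. The Euclidean or spectral norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. Vector inequalities and $\lfloor\cdot\rfloor$ apply elementwise. The prediction of $y_{t+k}$ made at time $t$ is $y_{k|t}$.

## 2. Adaptive robust MPC

We follow the formulation of Lu and Cannon (2023a). The system is

$$
x_{t+1}=A(\theta^*)x_t+B(\theta^*)u_t+Fw_t, \tag{1}
$$

with given $x_0$ and constraints $x_t\in\mathcal X\subset\mathbb R^n$, $u_t\in\mathcal U\subset\mathbb R^m$, where $\mathcal X,\mathcal U$ are compact polytopes.

**Assumption 1 (Disturbance).** Each $w_t$ lies in a known compact convex set $\mathcal W$. The sequence $\{w_t\}$ is deterministic, or random and independent of the controller's dither sequence.

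**Assumption 2 (Model parameters).** $(A(\theta),B(\theta))=(A_0,B_0)+\sum_{i=1}^p(A_i,B_i)[\theta]_i$, where the matrices are known and those with $i\ge1$ are not all zero. A compact polytope $\Theta_0=\{\theta:\Pi\theta\le\mu_0\}$ containing $\theta^*$ is known, with $\Pi\in\mathbb R^{n_\Theta\times p}$.

We call the system *reachable* if $(A(\theta^*),B(\theta^*))$ is reachable, and *identifiable* if the matrices $[A_i\ B_i]$, $i\ge1$, are linearly independent. Neither property is assumed unless stated.

### 2.1 Robust MPC

Write $A_K(\theta)=A(\theta)+B(\theta)K$.

**Assumption 3 (Terminal set).** $A_K(\theta)$ is Schur stable for all $\theta\in\Theta_0$. There are $\bar\sigma>0$ and a compact convex set $\mathcal X_T\subseteq\mathcal X$, with $0$ in its interior, such that

$$
K\mathcal X_T\oplus\bar\sigma\mathbb B\subseteq\mathcal U,\qquad
A_K(\theta)\mathcal X_T\oplus\bar\sigma B(\theta)\mathbb B\oplus F\mathcal W\subseteq\mathcal X_T\quad\forall\theta\in\Theta_0 .
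$$

Lu and Cannon (2023a) reserve the same kind of margin. Their convex perturbation set supports a zero-mean distribution with positive definite covariance, so it contains some cube $\bar\sigma\mathbb B$.

Fix $\sigma\in(0,\bar\sigma]$. Let $\mathcal S_t=\{0\}$ for $t<N$ and $\mathcal S_t=\sigma\mathbb B$ for $t\ge N$. The dither values $s_t$ are independent and uniformly distributed on $\mathcal S_t$.

At time $t$ the optimiser receives a point $\bar x_t$, a set $\mathcal I_t\ni x_t$, a parameter set $\bar\Theta_t$ and an estimate $\hat\theta_t$, all defined in Section 3. Its variables are $\mathbf v_t=(v_{0|t},\dots,v_{N-1|t})$ and sets $\mathcal X_{0|t},\dots,\mathcal X_{N|t}$ from a fixed family that includes $\mathcal X_T$. For $0\le k<N$ and all $\theta\in\bar\Theta_t$ they must satisfy

$$
\begin{gathered}
\mathcal X_{k|t}\subseteq\mathcal X,\qquad K\mathcal X_{k|t}\oplus\{v_{k|t}\}\oplus\mathcal S_{t+k}\subseteq\mathcal U,\\
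A_K(\theta)\mathcal X_{k|t}\oplus B(\theta)(\{v_{k|t}\}\oplus\mathcal S_{t+k})\oplus F\mathcal W\subseteq\mathcal X_{k+1|t},\\
\mathcal I_t\subseteq\mathcal X_{0|t},\qquad\mathcal X_{N|t}\subseteq\mathcal X_T .
\end{gathered}\tag{2}
$$

The cost is

$$
J(x,\theta,\mathbf v)=\sum_{k=0}^{N-1}l(\hat x_k,K\hat x_k+v_k)+V_T(\hat x_N,\theta),
$$

where $\hat x_0=x$ and $\hat x_{k+1}=A_K(\theta)\hat x_k+B(\theta)v_k$. Here $l$ is a positive definite quadratic form, and the quadratic form $V_T(\cdot,\theta)$ solves

$$
V_T(x,\theta)=V_T(A_K(\theta)x,\theta)+l(x,Kx). \tag{3}
$$

Problem $\mathcal P_t$ is to minimise $J(\bar x_t,\hat\theta_t,\mathbf v_t)$ subject to (2). We take a family of sets for which the minimum is attained whenever the problem is feasible (see Remark 1). A fixed rule selects a minimiser, marked by a superscript $o$.

### 2.2 Set-based parameter estimate

The regressor is $\Phi_t=[A_1x_t+B_1u_t\ \cdots\ A_px_t+B_pu_t]$, and the unfalsified set is

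$$
\Delta_t=\{\theta:x_t-A(\theta)x_{t-1}-B(\theta)u_{t-1}\in F\mathcal W\}.
$$

We allow any estimate $\Theta_t=\{\theta:\Pi\theta\le\mu_t\}$ that is a measurable function of the data available at time $t$ and satisfies

$$
\Pi\theta^*\le\mu_t\le\mu_{t-1}. \tag{4}
$$

The usual choice is the smallest such polytope containing the intersection of $\Theta_{t-1}$ with the latest $N_\mu$ unfalsified sets (Lu et al., 2021).

### 2.3 Persistent excitation

Let $\Psi_{t,L}=\sum_{k=t}^{t+L-1}\Phi_k^\top\Phi_k$. The PE condition of Lu and Cannon (2023a) is that, for some $\epsilon_\Phi>0$,

$$
\Psi_{t,N_u}\succeq\epsilon_\Phi I\quad\text{for infinitely many }t. \tag{5}
$$

Put $M(\delta)=\sum_{i=1}^p[A_i\ B_i][\delta]_i$. If $Z$ has columns $(x_k,u_k)$, $t\le k<t+L$, then

$$
\delta^\top\Psi_{t,L}\delta=\|M(\delta)Z\|_F^2. \tag{6}
$$

Let $\mathcal R$ be the reachable subspace of $(A(\theta^*),B(\theta^*))$, and let $P$ be the orthogonal projector onto $\mathcal R\times\mathbb R^m$. Let $r\le n+m$ be the dimension of the span of all rows of the matrices $[A_i\ B_i]$, $i\ge1$. Define $q$ and a symmetric matrix $G$ by

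$$
q=\min\{p,r\},\qquad\delta^\top G\delta=\|M(\delta)P\|_F^2. \tag{7}
$$

For a reachable, identifiable system, $P=I$ and $G\succ0$.

An *admissible trajectory* is a solution of (1) that satisfies the constraints and has the same $x_0$ and $\{w_t\}$ as the closed loop. Its inputs may be chosen with knowledge of $\theta^*$ and all future disturbances.

## 3. Persistence of excitation by dither and rounding

Let $\bar x_t$ be the point of $\sigma\mathbb Z^n$ nearest to $x_t$, with ties broken by a fixed rule. Set

$$
\mathcal Q_t=\{\bar x_t\}\oplus\tfrac\sigma2\mathbb B,\qquad
\mathcal I_0=\{x_0\},\qquad
\mathcal I_t=\mathcal Q_t\cap\mathcal X^o_{1|t-1}\quad(t\ge1). \tag{8}
$$

Because of the intersection with the previous tube, rounding the state needs no additional constraint margin.

Let $\chi=\max\{\|\Pi\delta\|_\infty:\Pi\delta\le\mathbf 1\}$, which is finite since $\Theta_0$ is compact. Fix an integer $\nu\ge2(1+\chi)$. For a box one can take $\nu=4$. Starting from $\bar\mu_0=\mu_0$, define $\bar\Theta_t=\{\theta:\Pi\theta\le\bar\mu_t\}$ by

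$$
h_t=\frac1\nu\max_{\theta\in\bar\Theta_{t-1}}\|\bar\mu_{t-1}-\Pi\theta\|_\infty,\qquad
\bar\mu_t=\bar\mu_{t-1}-h_t\Big\lfloor\frac{\bar\mu_{t-1}-\mu_t}{h_t}\Big\rfloor, \tag{9}
$$

with $\bar\mu_t=\bar\mu_{t-1}$ if $h_t=0$.

**Lemma 1.** We have $\theta^*\in\Theta_t\subseteq\bar\Theta_t\subseteq\bar\Theta_{t-1}$. Given $\bar\mu_{t-1}$, there are at most $(\nu+1)^{n_\Theta}$ possible values of $\bar\mu_t$. Moreover,

$$
\|\bar\mu_t-\Pi\theta^*\|_\infty\le\|\mu_t-\Pi\theta^*\|_\infty+\tfrac12\|\bar\mu_{t-1}-\Pi\theta^*\|_\infty. \tag{10}
$$

**Proof.** Assume inductively that $\mu_{t-1}\le\bar\mu_{t-1}$. By (4),

$$
0\le\bar\mu_{t-1}-\mu_t\le\bar\mu_{t-1}-\Pi\theta^*\le\nu h_t\mathbf 1 .
$$

So the integers in (9) lie in $\{0,\dots,\nu\}$, and $\mu_t\le\bar\mu_t\le\bar\mu_{t-1}$ and $\bar\mu_t\le\mu_t+h_t\mathbf 1$. Put $a=\|\bar\mu_{t-1}-\Pi\theta^*\|_\infty$. Each $\theta\in\bar\Theta_{t-1}$ satisfies $\Pi(\theta-\theta^*)\le a\mathbf 1$, and hence $\|\Pi(\theta-\theta^*)\|_\infty\le\chi a$. Therefore $h_t\le(1+\chi)a/\nu\le a/2$, which gives (10). ∎

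> **Algorithm 1: Adaptive MPC with dither and rounding**
>
> **Offline:** Choose $K$, $\mathcal X_T$, $\sigma\in(0,\bar\sigma]$, $\nu$ and $\hat\theta_0\in\Theta_0$.
>
> **Online:** For $t=0,1,\dots$:
>
> (a) Measure $x_t$ and form $\bar x_t$ and $\mathcal I_t$ as in (8).
>
> (b) If $t\ge1$, update $\mu_t$, apply (9), and let $\hat\theta_t$ be the Euclidean projection of $\hat\theta_{t-1}$ onto $\bar\Theta_t$.
>
> (c) Solve $\mathcal P_t$.
>
> (d) Draw $s_t$ and apply $u_t=Kx_t+v^o_{0|t}+s_t$.

**Remark 1.** With polytopic $\mathcal X_T$ and homothetic sets $\{z\}\oplus\alpha\mathcal X_T$ (Lorenzen et al., 2019), $\mathcal P_t$ is a convex quadratic program. The initial constraint is linear once the support function of $\mathcal I_t$ has been evaluated at the facet normals of $\mathcal X_T$. These values and $h_t$ are found by linear programming.

**Remark 2.** At $t=0$ the constraints (2) involve neither dither nor rounding. For the same $K$, $\mathcal X_T$ and tube family, the feasible initial states are therefore exactly those of Lu and Cannon (2023a).

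## 4. Closed loop system properties

Throughout this section, Assumptions 1–3 hold, $\mathcal P_0$ is feasible, and (1) is controlled by Algorithm 1. Feasibility and stability follow from the usual shifted-solution argument.

**Proposition 2 (Feasibility and stability).** For every realisation and all $t$, problem $\mathcal P_t$ is feasible, $x_t\in\mathcal X$ and $u_t\in\mathcal U$. There are $c>0$ and $\lambda\in(0,1)$, independent of $\sigma$, $x_0$ and the realisation, such that

$$
\|x_t\|\le c\Big(\lambda^t\|x_0\|+\sigma+\sum_{k=0}^{t-1}\lambda^{t-1-k}\big(\|Fw_k\|+\|\hat\theta_k-\theta^*\|\big)\Big).
$$

**Proof.** Suppose $\mathcal P_t$ is feasible and $x_t\in\mathcal I_t$. Since $\theta^*\in\bar\Theta_t$, (2) gives $x_t\in\mathcal X$, $u_t\in\mathcal U$ and $x_{t+1}\in\mathcal I_{t+1}\subseteq\mathcal X^o_{1|t}$. By $\bar\Theta_{t+1}\subseteq\bar\Theta_t$ and Assumption 3, the sequences

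$$
\mathbf v^+=(v^o_{1|t},\dots,v^o_{N-1|t},0),\qquad(\mathcal X^o_{1|t},\dots,\mathcal X^o_{N|t},\mathcal X_T)
$$

are feasible for $\mathcal P_{t+1}$. Induction proves the first claim.

Below, $c$ may change from line to line. The constraints bound $\bar x_t$ and $\mathbf v_t^o$ uniformly. The cost is a positive definite quadratic form in $(x,\mathbf v)$ whose matrix is Lipschitz in $\theta\in\Theta_0$. Thus $J^{1/2}$ is a norm in $(x,\mathbf v)$, uniformly equivalent to the Euclidean norm, and it is Lipschitz in $(x,\theta)$ on bounded sets.

Let $V_t=J(\bar x_t,\hat\theta_t,\mathbf v^o_t)^{1/2}$. If $\mathcal Q_t\subseteq\mathcal X_T$, then $\mathbf v=0$ is feasible and $V_t\le c\|\bar x_t\|$. Otherwise $\|\bar x_t\|+\sigma$ is bounded away from zero, while $V_t$ is bounded above. In both cases

$$
\|\bar x_t\|/c\le V_t\le c(\|\bar x_t\|+\sigma). \tag{11}
$$

Let $x^+=A_K(\hat\theta_t)\bar x_t+B(\hat\theta_t)v^o_{0|t}$. By (3) and (11), for some $\lambda\in(0,1)$,

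$$
J(x^+,\hat\theta_t,\mathbf v^+)=V_t^2-l(\bar x_t,K\bar x_t+v^o_{0|t})\le\lambda^2V_t^2+c\sigma^2 .
$$

Put $d_t=\sigma+\|Fw_t\|+\|\hat\theta_t-\theta^*\|$. Then $\|\bar x_{t+1}-x^+\|\le cd_t$. Also $\|\hat\theta_{t+1}-\hat\theta_t\|\le d_t$, because $\theta^*\in\bar\Theta_{t+1}$. Feasibility of $\mathbf v^+$ now gives $V_{t+1}\le\lambda V_t+cd_t$. Iterating and using (11) completes the proof. ∎

### 4.1 Closed loop persistence of excitation

By Assumption 1 we may condition on the whole disturbance sequence and treat it as fixed. Let $\mathbb P_\tau$ denote probability conditioned, in addition, on $\{s_k:k<\tau\}$. In this subsection $A_K$ and $B$ are evaluated at $\theta^*$.

Fix $t\ge N+n$ and $L\ge1$, and put $\tau=t-n$. For $k\ge\tau$ write $x_k=y_k+e_k$, where $y_\tau=x_\tau$, $e_\tau=0$ and

$$
y_{k+1}=A_Ky_k+Bv^o_{0|k}+Fw_k,\qquad e_{k+1}=A_Ke_k+Bs_k .
$$

Then $Z=\sigma\sqrt L\,(Y+E)$, where the columns of $Y$ and $E$, for $t\le k<t+L$, are respectively

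$$
\frac{(y_k,\ Ky_k+v^o_{0|k})}{\sigma\sqrt L},\qquad\frac{(e_k,\ Ke_k+s_k)}{\sigma\sqrt L}.
$$

Since $A_K$ is stable, $\|(e_k,Ke_k+s_k)\|\le\beta\sigma$ for all $k\ge\tau$, with

$$
\beta=\sqrt m\Big(1+(1+\|K\|)\sum_{j\ge0}\|A_K^jB\|\Big).
$$

Also $e_k\in\mathcal R$. Hence

$$
\|E\|\le\beta,\qquad PE=E. \tag{12}
$$

The matrix $E$ is linear in the dither. The matrix $Y$ depends on the dither through the estimator and the optimiser, possibly discontinuously, but it has few possible values.

**Lemma 3.** Given the disturbance sequence and $\{s_k:k<\tau\}$, the matrix $Y$ takes at most $\Lambda^{L+n}$ values, where $\Lambda=(2\beta+2)^n(\nu+1)^{n_\Theta}$.

**Proof.** Call $(\bar x_k,\bar\mu_k)$ the symbol at time $k$. By induction, the selected solution of $\mathcal P_k$ is determined by the symbols up to time $k$. The symbols up to time $\tau$ are fixed by the conditioning.

For $k>\tau$, the symbols before time $k$ determine $y_k$. Each coordinate of $\bar x_k$ is a multiple of $\sigma$ within $(\beta+\frac12)\sigma$ of the corresponding coordinate of $y_k$, so it has at most $2\beta+2$ possible values. By Lemma 1, each symbol history therefore has at most $\Lambda$ continuations by one step. Finally, the symbols up to time $t+L-1$ determine $Y$. ∎

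Next we show that the dither response is spread out in each fixed direction.

**Lemma 4.** There is $C_1\ge1$, depending only on $(A_K,B,K)$, such that for all fixed $y\in\mathbb R^L$ and $c\in\mathbb R^{n+m}$ with $Pc\ne0$, and all $\rho>0$,

$$
\mathbb P_\tau\{\|y+E^\top c\|\le\rho\|Pc\|\}\le(C_1\rho)^L .
$$

**Proof.** By (12) and scaling, we may take $\sigma=1$ and let $c=(c_x,c_u)$ be a unit vector in $\mathcal R\times\mathbb R^m$.

The uniform density on $[-1,1]$ is at most three times the standard Gaussian density. At the cost of a factor $3^{m(L+n)}$, we may therefore replace $s_\tau,\dots,s_{t+L-1}$ by independent standard Gaussian vectors. Then $\sqrt L\,E^\top c$ is Gaussian. We bound the determinant of its covariance $\Sigma$.

The state $e_t$ is independent of $\{s_k:k\ge t\}$ and has covariance $\Gamma_n$, where $\Gamma_j=\sum_{i<j}A_K^iBB^\top(A_K^i)^\top$. Both $\Gamma_n$ and $\Gamma_\infty$ have range $\mathcal R$, so $\Gamma_n\succeq\gamma\Gamma_\infty$ for some $\gamma\in(0,1]$. It follows that $\Sigma\succeq\gamma\Sigma_\infty$, where $\Sigma_\infty$ is the covariance of $L$ consecutive values of the stationary version of $c^\top(e_k,Ke_k+s_k)$. That process is the output of the filter

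$$
H_c(\zeta)=c_u^\top+(c_x+K^\top c_u)^\top(\zeta I-A_K)^{-1}B .
$$

By Kolmogorov's formula (Brockwell and Davis, 1991, §5.8), its one-step prediction error variance given the infinite past is

$$
\pi_c=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln\|H_c(\mathrm e^{\mathrm i\omega})\|^2\,d\omega\Big).
$$

The determinant of $\Sigma_\infty$ is a product of $L$ prediction error variances given finite pasts. Hence $\det\Sigma_\infty\ge\pi_c^L$.

Let $a(\zeta)=\det(\zeta I-A_K)$. The entries of $aH_c$ are polynomials of degree at most $n$, with coefficients linear in $c$. They cannot all vanish: $H_c\equiv0$ would force $c_u=0$ and $c_x\perp\mathcal R$, and thus $c=0$. By compactness there is $\kappa>0$, independent of $c$, such that some entry $f$ has a coefficient of modulus at least $\kappa$.

Jensen's formula bounds every coefficient of $f$ by $2^n\exp\big(\frac1{2\pi}\int_0^{2\pi}\ln|f(\mathrm e^{\mathrm i\omega})|\,d\omega\big)$ (Mahler, 1960). It also gives $\int_0^{2\pi}\ln|a(\mathrm e^{\mathrm i\omega})|\,d\omega=0$, since $a$ is monic with all roots in the open unit disc. Therefore $\pi_c\ge4^{-n}\kappa^2$ and

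$$
\det\Sigma\ge(\gamma4^{-n}\kappa^2)^L .
$$

The density of $\sqrt L\,E^\top c$ is thus at most $(2\pi\gamma4^{-n}\kappa^2)^{-L/2}$. A ball of radius $\rho\sqrt L$ in $\mathbb R^L$ has volume at most $(2\pi\mathrm e\rho^2)^{L/2}$. Since $L+n\le(n+1)L$, the claim holds with $C_1=\max\{1,\ 3^{m(n+1)}2^n\kappa^{-1}\sqrt{\mathrm e/\gamma}\}$. ∎

We now pass to all directions. The norm of $Y$ can be of order $1/\sigma$, so a Euclidean net would make the constants depend on $\sigma$. We use a net adapted to $Y$ instead.

**Lemma 5.** Let $L\ge q$, and let $\mathcal M$ be a linear space, of dimension at most $q$, of matrices with $n+m$ columns and at most $n$ rows. Put $b=\beta+2$ and $C_2=12b^2\sqrt n\,C_1$. For any fixed $Y_0\in\mathbb R^{(n+m)\times L}$ and $0<\varepsilon\le1/(2b)$,

$$
\mathbb P_\tau\{\exists M\in\mathcal M:\ \|M(Y_0+E)\|_F<\varepsilon\|MP\|_F\}\le C_2^L\varepsilon^{L-q+1}.
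$$

**Proof.** Define a seminorm by $\|M\|_*^2=\|MP\|_F^2+\|MY_0\|_F^2$. By (12),

$$
\|M(Y_0+E)\|_F\le(1+\beta)\|M\|_* . \tag{13}
$$

Modulo the kernel of this seminorm, $\mathcal M$ is a Euclidean space of dimension $j\le q$. If $j=0$ the event is empty. Otherwise let $\mathcal N$ be a maximal $\varepsilon$-separated subset of its unit sphere. The open balls of radius $\varepsilon/2$ about these points are disjoint and lie in the shell with radii $1\pm\varepsilon/2$. Comparing volumes gives

$$
|\mathcal N|\le2j(1+2/\varepsilon)^{j-1}\le6^L\varepsilon^{1-q}.
$$

Suppose $M$ satisfies the inequality in the event. Then $MP\neq0$, so we can scale to $\|M\|_*=1$. By (12), $\|MY_0\|_F\le(\varepsilon+\beta)\|MP\|_F$, which implies $\|MP\|_F\ge1/b$. Choose $M'\in\mathcal N$ with $\|M-M'\|_*\le\varepsilon$. Using (13),

$$
\|M'P\|_F\ge\frac1{2b},\qquad\|M'(Y_0+E)\|_F\le b\varepsilon. \tag{14}
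$$

Each $M'\in\mathcal N$ satisfying the first inequality has a row $c^\top$ with $\|Pc\|\ge1/(2b\sqrt n)$, and this row can be chosen without reference to $E$. The second inequality then implies

$$
\|Y_0^\top c+E^\top c\|\le2b^2\sqrt n\,\varepsilon\|Pc\| .
$$

By Lemma 4 this has probability at most $(2b^2\sqrt n\,C_1\varepsilon)^L$. A union bound over $\mathcal N$ proves the lemma. ∎

**Theorem 6.** Let Assumptions 1–3 hold, let $\mathcal P_0$ be feasible, and define $q$ and $G$ by (7). There is a constant $C$, depending only on $A(\theta^*)$, $B(\theta^*)$, $K$, $\nu$ and $n_\Theta$, such that for all $\sigma\in(0,\bar\sigma]$, $t\ge N+n$, $L\ge q$ and $\varepsilon>0$, Algorithm 1 satisfies

$$
\mathbb P_{t-n}\big\{\Psi_{t,L}\succeq\varepsilon^2\sigma^2L\,G\big\}\ \ge\ 1-(C\varepsilon)^{L-q+1}. \tag{15}
$$

On the event in (15), the information matrix $\tilde\Psi_{t,L}$ of every admissible trajectory satisfies

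$$
\Psi_{t,L}\succeq\Big(\frac{\varepsilon\sigma}{\varepsilon\sigma+D}\Big)^2\tilde\Psi_{t,L},\qquad D=\operatorname{diam}(\mathcal X\times\mathcal U). \tag{16}
$$

If the system is reachable and identifiable, then $G\succeq gI$ with $g=\lambda_{\min}(G)>0$.

**Proof.** Set $C=(\Lambda^{n+1}C_2)^{n+m}$. Since $C\ge2b$, we need only consider $\varepsilon\le1/(2b)$.

If $q=p$, take $\mathcal M=\{M(\delta):\delta\in\mathbb R^p\}$. Otherwise take $\mathcal M$ to be the $r$-dimensional space of row vectors spanned by the rows of the $[A_i\ B_i]$, $i\ge1$. Apply Lemma 5 with $Y_0$ equal to each possible value of $Y$ in Lemma 3. A union bound shows that

$$
\|M(Y+E)\|_F\ge\varepsilon\|MP\|_F\quad\forall M\in\mathcal M,
$$

except with probability at most

$$
\Lambda^{L+n}C_2^L\varepsilon^{L-q+1}\le(\Lambda^{n+1}C_2)^L\varepsilon^{L-q+1}\le(C\varepsilon)^{L-q+1}.
$$

The last step uses $L\le q(L-q+1)$ and $q\le n+m$. Outside the exceptional event,

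$$
\|M(\delta)Z\|_F\ge\varepsilon\sigma\sqrt L\,\|M(\delta)P\|_F\quad\forall\delta\in\mathbb R^p. \tag{17}
$$

For the first choice of $\mathcal M$ this is immediate. For the second it follows by summing squares over the rows of $M(\delta)$. By (6) and (7), inequality (17) is the event in (15).

Now let $\tilde Z$ be the data matrix of an admissible trajectory. The two trajectories share $x_0$ and $\{w_t\}$, so each column of $\tilde Z-Z$ lies in $\mathcal R\times\mathbb R^m$. Each also has norm at most $D$. With (17),

$$
\|M(\delta)\tilde Z\|_F\le\|M(\delta)Z\|_F+D\sqrt L\,\|M(\delta)P\|_F\le\Big(1+\frac D{\varepsilon\sigma}\Big)\|M(\delta)Z\|_F .
$$

This proves (16). The final claim follows from (7). ∎

**Corollary 7.** Suppose also that $g=\lambda_{\min}(G)>0$. Each of the following holds with probability 1.

(a) $\Psi_{t,L}\succ0$ for all $t\ge N+n$ and all $L\ge q$.

(b) For given $L\ge q$ and $\varepsilon>0$, the times $t$ with $\lambda_{\min}(\Psi_{t,L})<g\varepsilon^2\sigma^2L$ have upper density at most $(C\varepsilon)^{L-q+1}$. In particular, (5) holds for every $N_u\ge q$.

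(c) For all sufficiently large $t$ and all $L\ge q+2\ln t$, we have $\lambda_{\min}(\Psi_{t,L})\ge g\sigma^2L/(\mathrm eC)^2$.

**Proof.** For (a), let $\varepsilon\to0$ in (15) and take a countable union.

For (b), split the start times into residue classes modulo $L+n$. The window at $t$ is determined by the dither before time $t+L$. Within a class, each failure indicator therefore has conditional mean at most $(C\varepsilon)^{L-q+1}$ given its predecessors. The strong law for bounded martingale differences gives the density bound.

For (c), take $\varepsilon=1/(\mathrm eC)$. The failure probabilities over $L\ge q+2\ln t$ sum to at most $t^{-2}$, and the Borel–Cantelli lemma applies. ∎

For special parameter structures, windows shorter than $q$ can be exciting. The next result covers these too. It shows that Algorithm 1 satisfies (5) in every case in which the algorithm of Lu and Cannon (2023a), or any other constraint-satisfying algorithm, does.

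**Proposition 8.** Fix a disturbance sequence and any $N_u\ge1$. If some admissible trajectory satisfies (5), then with probability 1 the closed loop satisfies (5) with the same $N_u$ and some $\epsilon_\Phi>0$.

**Proof.** Choose infinitely many times $t\ge N+n$, at least $N_u+n$ apart, at which the admissible trajectory $(\tilde x,\tilde u)$ has $\tilde\Psi_{t,N_u}\succeq\tilde\epsilon I$, with $\tilde\epsilon>0$. Fix one of them and put $d=m(N_u+n)$.

Under $\mathbb P_{t-n}$, each input is uniform on a cube of side $2\sigma$ given the earlier inputs. So $\mathbf u=(u_{t-n},\dots,u_{t+N_u-1})$ has density at most $(2\sigma)^{-d}$. By (1), $\det\Psi_{t,N_u}=f(\mathbf u)$ for a polynomial $f$ of degree at most $2p$.

The vector $\tilde x_{t-n}-x_{t-n}$ lies in $\mathcal R$ and has norm at most $D$. A uniformly bounded correction to $\tilde u_{t-n},\dots,\tilde u_{t-1}$, which need not respect the constraints, therefore steers $x_{t-n}$ to $\tilde x_t$. Continuing with $\tilde u$ reproduces $\tilde\Psi_{t,N_u}$. Hence there is a constant $R$, independent of $t$ and the past, such that $V=[-R,R]^d$ contains $\mathcal U^{N_u+n}$ and $\sup_V|f|\ge\tilde\epsilon^{\,p}$.

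The inequality of Brudnyi and Ganzburg (1973) states that

$$
\sup_V|f|\le\Big(\frac{4d\operatorname{vol}V}{\operatorname{vol}S}\Big)^k\sup_S|f|
$$

for a polynomial $f$ of degree at most $k$, a convex body $V\subset\mathbb R^d$ and a measurable set $S\subseteq V$ of positive volume. Taking $S=\{\mathbf u\in V:|f(\mathbf u)|\le\eta\}$ gives

$$
\mathbb P_{t-n}\{\det\Psi_{t,N_u}\le\eta\}\le4d\,(R/\sigma)^d(\eta/\tilde\epsilon^{\,p})^{1/(2p)} .
$$

Choose $\eta>0$ so that the right side is at most $\frac12$. Each selected window then has determinant above $\eta$ with probability at least $\frac12$, given the earlier ones. Almost surely infinitely many do. The constraints give a uniform bound $\|\Psi_{t,N_u}\|\le\bar\psi$, so these windows satisfy (5) with $\epsilon_\Phi=\eta/\bar\psi^{p-1}$. ∎

By (10), rounding preserves convergence of any estimator satisfying (4). We record one case, using the boundary argument of Bai et al. (1998) and Lu et al. (2021). Here probability also refers to the disturbance.

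**Corollary 9.** Suppose $G\succ0$, the $w_t$ are i.i.d. with support containing $\partial\mathcal W$, and the usual estimator is run with all past data ($N_\mu=t$). Then $\bar\Theta_t\to\{\theta^*\}$ with probability 1.

**Proof.** The disturbance $w_t$ is independent of the history that determines $\Phi_t$. Apply the conditional Borel–Cantelli lemma to countable bases of open sets. Almost surely, for every limit point $\Phi$ of the bounded sequence $\{\Phi_t\}$ and every $w\in\partial\mathcal W$, the pair $(\Phi,w)$ is a limit point of $\{(\Phi_t,w_t)\}$.

If $\theta^*-\delta$ belongs to every $\Delta_t$, then $Fw+\Phi\delta\in F\mathcal W$ for all such pairs. Choosing $w\in\partial\mathcal W$ to maximise $(\Phi\delta)^\top Fw$ over $\mathcal W$ gives $\Phi\delta=0$. Thus $\Phi_t\delta\to0$, and Corollary 7(b) forces $\delta=0$. The nested compact sets $\Theta_0\cap\Delta_1\cap\dots\cap\Delta_t$ therefore shrink to $\{\theta^*\}$. Hence $\mu_t\to\Pi\theta^*$, and (10) completes the proof. ∎

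## 5. Examples

The first example shows that the window length, scale and exponent in (15) cannot be improved in general. Fix $q\ge1$ and $\sigma>0$, let $n=m=p=q$, and consider

$$
x_{t+1}=\mathbf e_1\theta^\top x_t+u_t+w_t,\qquad\theta^*=0, \tag{18}
$$

where $\mathbf e_1$ is the first unit vector. Take $\Theta_0=\frac1{2q}\mathbb B$, $\mathcal U=\sigma\mathbb B$, $\mathcal X=\mathcal X_T=6\sigma\mathbb B$, $K=0$ and $\bar\sigma=\sigma$. Let the $w_t$ be i.i.d. and uniform on $\mathcal W=2\sigma\mathbb B$. Our assumptions hold, as do those of Lu and Cannon (2023a). Here $\Psi_{t,L}=\sum_{k=t}^{t+L-1}x_kx_k^\top$ and $G=I$, and $C$ does not depend on $\sigma$.

**Proposition 10.** Apply to (18) any causal, possibly randomised, controller with $u_t\in\mathcal U$. Then $\Psi_{t,L}$ is singular for $L<q$. For $t\ge1$, $L\ge q$ and $\varepsilon\in(0,1]$, conditionally on the states and inputs up to time $t-1$,

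$$
\mathbb P\{\lambda_{\min}(\Psi_{t,L})<\varepsilon^2\sigma^2L\}\ge\big(2^{-q^2}\varepsilon/3\big)^{L-q+1}. \tag{19}
$$

**Proof.** The first claim follows from $\operatorname{rank}\Psi_{t,L}\le L$.

Given the history, $x_{k+1}=u_k+w_k$ has density $(4\sigma)^{-q}$ throughout $\sigma\mathbb B$. So the law of the $L\times q$ matrix $X$ with rows $x_t^\top,\dots,x_{t+L-1}^\top$ dominates $2^{-qL}$ times the law of a matrix with independent entries uniform on $[-\sigma,\sigma]$.

Under the latter law, condition on the first $q-1$ columns. Let $\xi$ be the projection of the last column onto their orthogonal complement, which almost surely has dimension $j=L-q+1$. Then

$$
\lambda_{\min}(X^\top X)\le\|\xi\|^2\le\sigma^2L .
$$

The ball of radius $\sigma\sqrt L$ in this complement is covered by at most $(3/\varepsilon)^j$ open balls of radius $\varepsilon\sigma\sqrt L$. One of them contains $\xi$ with probability at least $(\varepsilon/3)^j$. By the inequality of Anderson (1955), the uniform measure on a centred cube gives a symmetric convex set at least as much mass as any of its translates. The same lower bound therefore holds for the ball centred at the origin. Multiplying by $2^{-qL}$ and using $L\le qj$ proves (19). ∎

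Applying (19) to successive disjoint windows has two consequences for (18), under every causal controller.

- The classical PE condition, which requires $\Psi_{t,N_u}\succeq\epsilon_\Phi I$ for all $t$, fails almost surely for every $N_u$ and $\epsilon_\Phi>0$. A positive failure probability in (15) is thus unavoidable.
- The logarithm in Corollary 7(c) has the right order. For fixed $\varepsilon$ and small $a>0$, late windows of length $\lfloor a\ln t\rfloor$ fail with conditional probability at least $t^{-1/2}$. These probabilities have a divergent sum over successive disjoint windows, so almost surely infinitely many fail.

The second example explains the role of rounding. Let $n=1$, $m=2$, $p=3$ and

$$
x_{t+1}=[\theta]_1x_t+[\theta]_2[u_t]_1+(1+[\theta]_3)[u_t]_2+w_t,\qquad\theta^*=0 .
$$

Take $\mathcal X$, $\mathcal X_T$ and $\mathcal U$ to be unit cubes, $\Theta_0$ and $\mathcal W$ to be $\frac14\mathbb B$, $K=0$ and $\bar\sigma=\frac14$. Then $\Phi_t=[x_t\ \ u_t^\top]$, $G=I$ and $q=3$.

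Suppose $x_0=0$ and $w_t\equiv0$, and apply the unrounded dithered feedback $u_t=(x_t/(2\sigma),0)+s_t$. Then $|x_t|\le\sigma$ and the constraints hold. For $\delta=(1,-2\sigma,0)$ we have $\Phi_t\delta=-2\sigma[s_t]_1$, so every window satisfies

$$
\lambda_{\min}(\Psi_{t,L})\le4\sigma^4L .
$$

Dither and bounded trajectories suffice for excitation of order $\sigma^2$ when the disturbance has full-rank covariance (Li et al., 2023). The example shows that they do not suffice for general disturbances. On the same system, Algorithm 1 attains order $\sigma^2L$ by Theorem 6.

With $w_t$ uniform on $\mathcal W$, this system also meets the hypotheses of the main theorem of Lu and Cannon (2023a) for $N_u=2>n$. However, $\operatorname{rank}\Psi_{t,2}\le2<p$ under any controller, so the condition $N_u>n$ stated there is not sufficient for (5). More generally, if all entries of $A$ and $B$ are unknown, then $p=n(n+m)$ and $\operatorname{rank}\Psi_{t,L}\le nL$. In that case $q=n+m$ is exactly the shortest possible window.

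## 6. Conclusions

Adding dither and rounding the optimiser's data yields a robust adaptive MPC law with an excitation bound for every window of length at least $q$ starting at or after time $N+n$. The bound holds for all bounded disturbances independent of the dither. In the worst case over systems, its window length, scale and tail exponent are optimal. The constant $C$ is explicit but conservative, growing at least exponentially with the dimensions, and we make no claim that this dependence is sharp. Disturbances that react to the dither are not covered.
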